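# Certainty equivalence under censoring: Sharp cost bounds for Bayesian age replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted age replacement of an infinite sequence of components with survival function $e^{-\theta\ell(x)}$, where $\ell$ is known and $\theta$ has a gamma prior with shape $m$. The certainty-equivalent policy acts as if $\theta$ equals its posterior mean. We show that the worst-case ratio of its cost to the optimal Bayesian cost is exactly $(1-m^me^{-m}/\Gamma(m+1))^{-1}$ for nondecreasing hazard rates, and exactly $\Gamma(m)/\int_m^\infty y^{m-1}e^{-y}\mathrm dy>2$ for general hazard rates. For an exponential prior, these constants are $e/(e-1)$ and $e$. We also bound all policies against an Oracle that knows $\theta$. For nondecreasing hazard rates, no policy has a better worst-case guarantee than certainty equivalence. For general hazard rates, the best guarantee is $1+(1+o(1))\log m/\sqrt{2\pi m}$ as $m\to\infty$.

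*Keywords:* age replacement, Bayesian learning, censoring, certainty equivalence, worst-case analysis

## 1. Introduction

An age-replacement policy replaces a component at failure or at a chosen age, whichever comes first (Barlow and Hunter 1960). When the lifetime distribution is unknown, that age also determines what is learned, because a preventive replacement censors the lifetime. Fox (1967) formulated the resulting Bayesian dynamic program for Weibull lifetimes. It is hard to solve, which makes myopic policies attractive, although De Jonge et al. (2015) show numerically that postponing replacements in order to learn can pay off.

The closest work to ours is Drent et al. (2020). They use the newsboy distributions of Braden and Freimer (1991), for which a gamma prior remains conjugate under censoring. They derive monotonicity properties for a finite sequence of components and prove that a myopic threshold converges to its full-information counterpart. They leave open how fast convergence takes place and how myopic and optimal decisions compare. We study both questions in terms of cost.

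Similar questions arise in neighboring models. Besbes et al. (2022) find a small myopic optimality gap in many instances of the censored newsvendor problem, and Farias and Van Roy (2010) give a uniform guarantee for a pricing heuristic under a gamma prior. Moradi et al. (2026) prove asymptotic optimality of a plug-in policy in condition-based maintenance. On the negative side, certainty-equivalent control can settle on uninformative actions (Keskin and Zeevi 2018, Maynard-Zhang et al. 2026), a mechanism that our examples also use. We are not aware of a published cost guarantee for myopic Bayesian age replacement that is uniform over lifetime families, costs and discount rates.

The choice of myopic policy matters. The rule of Drent et al. (2020) minimizes the cost of one cycle, and so ignores that a longer cycle postpones all later costs. We show that it can lose an unbounded factor, even for Weibull lifetimes. We therefore analyze the *certainty-equivalent policy*, which inserts the posterior mean into the infinite-horizon problem of Fox (1966). This policy also makes no attempt to explore.

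Our main results concern an infinite sequence and a gamma prior with shape $m$. Let $J^{ce}$, $J^*$ and $J^{or}$ be the expected discounted costs of the certainty-equivalent policy, the optimal Bayesian policy and an Oracle that knows the parameter. Define

$$\rho(m):=\Big(1-\frac{m^me^{-m}}{\Gamma(m+1)}\Big)^{-1},\qquad \kappa(m):=\frac{\Gamma(m)}{\int_m^\infty y^{m-1}e^{-y}\mathrm dy}.$$

Table 1 gives the suprema of the three cost ratios.

| Ratio | Nondecreasing hazard rate | All newsboy distributions |
|---|---|---|
| $J^{ce}/J^{or}$ | $\rho(m)$ | $\kappa(m)$ |
| $J^{ce}/J^{*}$ | $\rho(m)$ | $\kappa(m)$ |
| $J^{*}/J^{or}$ | $\rho(m)$ | $1+\dfrac{\log m+O(\log\log m)}{\sqrt{2\pi m}}$ |

*Table 1: Suprema over lifetime families, costs and discount rates. The last entry is asymptotic as $m\to\infty$. The others are exact for every $m>0$.*

Each failure raises $m$ by one, so the table also gives worst-case convergence rates for the remaining cost in terms of observed failures. Since $\rho(m)-1\sim1/\sqrt{2\pi m}$, exploration becomes uniformly unimportant for aging components. Without aging, it can halve the cost however accurate the prior is, because $\kappa(m)>2$. For a finite sequence of aging components, we further show that a plan fixed in advance is within $\rho(m)$ of the Oracle, and that no policy has a better guarantee.

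We state the model in §2 and collect the Bayesian tools in §3. Finite sequences are treated in §4 and myopic policies for infinite sequences in §5. In §6 we determine the best guarantee without aging, and §7 concludes.

## 2. Problem formulation

Given $\Theta=\theta$, the lifetimes $X_1,X_2,\ldots$ are independent with distribution function $F(x\,|\,\theta)=1-e^{-\theta\ell(x)}$. The known function $\ell$ is differentiable, nondecreasing and unbounded, with $\ell(0)=0$. A preventive replacement costs $c_p>0$ and a corrective one costs $c_c=c_p+c$, where $c>0$. The discount rate is $\alpha>0$; a change of time unit puts it in $(0,1)$. We call $(\ell,c_p,c_c,\alpha)$ an *instance*. An instance is *aging* if $\ell$ is convex, that is, if the hazard rate is nondecreasing.

A policy $\pi$ chooses thresholds $\tau_n\in[0,\infty]$ that are measurable with respect to $\mathcal F_{n-1}$, the history of the first $n-1$ components. The $n$-th replacement occurs at time $S_n:=\sum_{i\le n}X_i\wedge\tau_i$. The cost of $N$ components is

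$$J_N^\pi:=\mathbb E\sum_{n=1}^N e^{-\alpha S_n}\big(c_p+c\,\mathbb 1_{\{X_n<\tau_n\}}\big),\qquad J_N^*:=\inf_\pi J_N^\pi .$$

We omit the subscript when $N=\infty$.

For a known parameter, one cycle is described by

$$
\begin{aligned}
T(\tau,\theta)&:=\alpha\int_0^\tau e^{-\alpha x-\theta\ell(x)}\mathrm dx,\qquad D(\tau,\theta):=1-T(\tau,\theta),\\
Q(\tau,\theta)&:=e^{-\alpha\tau}F(\tau\,|\,\theta)+\alpha\int_0^\tau e^{-\alpha x}F(x\,|\,\theta)\,\mathrm dx,\\
C(\tau,\theta)&:=c_pD+cQ=c_cQ+c_pe^{-\alpha\tau-\theta\ell(\tau)}.
\end{aligned}\tag{1}
$$

Here $D=\mathbb E_\theta[e^{-\alpha(X\wedge\tau)}]$ is the expected discount factor, $Q=\mathbb E_\theta[e^{-\alpha X}\mathbb 1_{\{X<\tau\}}]$ is the discounted failure probability, and $C$ is the cost of the cycle. Terms containing $e^{-\alpha\tau}$ vanish at $\tau=\infty$.

Using $\tau$ forever costs $W(\tau,\theta):=C(\tau,\theta)/T(\tau,\theta)$ (Fox 1966). This is continuous in $\tau\in(0,\infty]$ and diverges at zero. Let $V(\theta)$ be its minimum and $\tau^\circ(\theta)$ its smallest minimizer. The Oracle's cost is $J^{or}:=\mathbb E[V(\Theta)]$.

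Since $F(x\,|\,\theta)$ is concave and nondecreasing in $\theta$, so are $D$, $Q$ and $C$. It follows that $T$ is convex in $\theta$, that $Q/\theta$ is nonincreasing, and that $W$ and $V$ are nondecreasing. We also have

$$W(\tau,\theta)\le \frac{c_c\,e^{\theta\ell(x)}}{1-e^{-\alpha x}}\qquad\text{for }\tau\ge x>0.\tag{2}$$

## 3. Posterior uncertainty and its cost

The prior density of $\Theta$ is proportional to $\theta^{m-1}e^{-k\theta}$, with $m,k>0$ and mean $\mu:=m/k$. Under any policy, the posterior given $\mathcal F_n$ is gamma with parameters

$$m_n=m+\sum_{i\le n}\mathbb 1_{\{X_i<\tau_i\}},\qquad k_n=k+\sum_{i\le n}\ell(X_i\wedge\tau_i)$$

(Braden and Freimer 1991). Its mean is $\mu_n:=m_n/k_n$ and its variance is $\mu_n^2/m_n$. Taking $x$ with $\ell(x)<k$ in (2) shows that $J^*$ and $J^{or}$ are finite.

Let $w_n:=e^{-\alpha S_{n-1}}-e^{-\alpha S_n}$, so that $\sum_nw_n\le1$. Given $\mathcal F_{n-1}$ and $\Theta$, the discounted cost of component $n$ and the weight $w_n$ have respective means

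$$e^{-\alpha S_{n-1}}C(\tau_n,\Theta)\qquad\text{and}\qquad e^{-\alpha S_{n-1}}T(\tau_n,\Theta).\tag{3}$$

Define the regret of a cycle by $\Delta(\tau,\theta):=C(\tau,\theta)-T(\tau,\theta)V(\theta)\ge0$. Then every policy satisfies

$$J^\pi=J^{or}+\mathbb E\sum_{n\ge1}e^{-\alpha S_{n-1}}\Delta(\tau_n,\Theta).\tag{4}$$

Indeed, (3) gives this identity with $\mathbb E[V(\Theta)\sum_nw_n]$ in place of $J^{or}$. If $J^\pi<\infty$, then $S_n\to\infty$ and $\sum_nw_n=1$ almost surely. Otherwise both sides of (4) are infinite.

The next two lemmas are the source of our constants. Write $\delta(m):=m^me^{-m}/\Gamma(m+1)$. Stirling's formula gives $\delta(m)=(1+O(1/m))/\sqrt{2\pi m}$.

**Lemma 1.** *(i) We have $\mathbb E(1-\Theta/\mu)^+=\delta(m)$, $\mathbb E[1\wedge\Theta/\mu]=1/\rho(m)$ and $\mathbb P(\Theta\ge\mu)=1/\kappa(m)$.*

*(ii) We have $\rho(m+1)<\rho(m)$ and $2<\kappa(m+1)<\kappa(m)$. Moreover, $\kappa(m)\to2$ as $m\to\infty$.*

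*(iii) Under every policy, $\mathbb E[\sup_{n\ge0}V(\mu_n)]\le\kappa(m)J^{or}$.*

*Proof.* Let $G_m$ be gamma with shape $m$ and rate one. Then $\Theta/\mu$ has the law of $G_m/m$, and integration by parts gives

$$\mathbb E(G_m/m-1)^+=\mathbb P(G_{m+1}>m)-\mathbb P(G_m>m)=\delta(m).$$

As $G_m/m$ has mean one, (i) follows.

Next, $\delta(m+1)/\delta(m)=(1+1/m)^m/e<1$. The density of $G_{m+1}$ has its strict maximum $\delta(m)$ at $m$. Hence

$$\mathbb P(G_{m+1}>m+1)>\mathbb P(G_{m+1}>m)-\delta(m)=\mathbb P(G_m>m).$$

These probabilities tend to $1/2$ by the central limit theorem, which proves (ii).

For (iii), we use the argument behind Lévy's maximal inequality. Fix $y\ge0$ and let $\nu$ be the first $n\ge0$ with $V(\mu_n)>y$. By monotonicity of $V$ and (ii),

$$\mathbb P(V(\Theta)>y)\ge\sum_n\mathbb P(\nu=n,\ \Theta\ge\mu_n)=\sum_n\mathbb E\Big[\frac{\mathbb 1_{\{\nu=n\}}}{\kappa(m_n)}\Big]\ge\frac{\mathbb P(\nu<\infty)}{\kappa(m)}.$$

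Integrating over $y$ completes the proof. □

**Lemma 2.** *Let $A$ and $B$ be bounded nonnegative functions, with $A(\theta)$ nondecreasing and $B(\theta)/\theta$ nonincreasing. Then*

$$\mathbb E[A(\Theta)+B(\Theta)]\le\rho(m)\,\mathbb E\Big[A(\Theta)\Big(1\wedge\frac\Theta\mu\Big)+B(\Theta)\Big(1\wedge\frac\mu\Theta\Big)\Big].$$

*Proof.* By Chebyshev's covariance inequality, two functions of $\Theta$ that are monotone in the same direction are nonnegatively correlated. This handles the term with $A$. For the term with $B$, apply the same inequality under the size-biased law $\tilde{\mathbb E}[Y]:=\mathbb E[Y\Theta/\mu]$:

$$\mathbb E\Big[B\Big(1\wedge\frac\mu\Theta\Big)\Big]=\tilde{\mathbb E}\Big[\frac{\mu B}{\Theta}\Big(1\wedge\frac\mu\Theta\Big)\Big]\ge\mathbb E[B]\;\mathbb E\Big[\frac\Theta\mu\wedge1\Big]=\frac{\mathbb E[B]}{\rho(m)}.\qquad\square$$

## 4. A sharp bound for a finite sequence

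In this section we consider aging instances. The main idea is that thresholds computed for a wrong parameter are exactly optimal for the true parameter, once the costs are suitably lowered. For $u\ge0$, define

$$t(u):=\inf\{x\ge0:\ell'(x)\ge\alpha u\},\qquad r(u,\theta):=\theta\int_0^\infty(\alpha u-\ell'(x))^+e^{-\alpha x-\theta\ell(x)}\mathrm dx,$$

with $\inf\emptyset=\infty$. Part (i) below is the classical marginal cost condition (cf. Berg 1980).

**Lemma 3.** *Let $\ell$ be convex.*

*(i) For every $\theta>0$, the minimum of $Q(\tau,\theta)+u\theta D(\tau,\theta)$ over $\tau\in[0,\infty]$ is $u\theta-r(u,\theta)$, and the smallest minimizer is $t(u)$.*

*(ii) The function $r(u,\theta)$ is nondecreasing in $\theta$, and $r(u,\theta)/\theta$ is nonincreasing.*

*Proof.* Part (i) follows from

$$Q+u\theta D=u\theta-\theta\int_0^\tau(\alpha u-\ell'(x))e^{-\alpha x-\theta\ell(x)}\mathrm dx.$$

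Monotonicity of $r/\theta$ is immediate. With the nonincreasing function $g(x):=(\alpha u-\ell'(x))^+e^{-\alpha x}$, we have $r(u,\theta)=\int_0^\infty g(y/\theta)e^{-\theta\ell(y/\theta)}\mathrm dy$. Both factors are nondecreasing in $\theta$, because $\ell(x)/x$ is nondecreasing. □

The Oracle's cost with $j$ components remaining satisfies $V_0=0$ and

$$V_j(\theta)=\min_\tau\big\{cQ(\tau,\theta)+(c_p+V_{j-1}(\theta))D(\tau,\theta)\big\}.$$

Let $J_N^{or}:=\mathbb E[V_N(\Theta)]$, which is at most $J_N^*$. Put $u_j:=(c_p+V_{j-1}(\mu))/(c\mu)$. The *fixed plan* uses $t_j:=t(u_j)$ when $j$ components remain. By Lemma 3 it is optimal for the parameter $\mu$. It ignores all observations.

**Theorem 1.** *For every aging instance and every finite $N$, the fixed plan costs at most $\rho(m)J_N^{or}$.*

*Proof.* Write the plan's cost under $\theta$ as $A(\theta)+B(\theta)$. Here $A$ collects the charge $c_p$ for every replacement, and $B$ collects the surcharge $c$ for every failure. We first show that

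$$V_N(\theta)\ge A(\theta)(1\wedge\theta/\mu)+B(\theta)(1\wedge\mu/\theta).\tag{5}$$

Set $u_0:=0$. Since $V_j(\mu)$ is nondecreasing in $j$, so are $u_j$ and $t_j$. Define

$$z_j(\theta):=u_j\theta-r(u_j,\theta)\ge0,\qquad R_j(\theta):=u_j\theta-z_{j-1}(\theta)=(u_j-u_{j-1})\theta+r(u_{j-1},\theta).$$

Lemma 3 gives $V_j(\mu)=cz_j(\mu)$, so $cR_j(\mu)=c_p$. It also shows that $R_j$ is nondecreasing and $R_j/\theta$ is nonincreasing.

Fix $\theta$, and replace $(c_p,c)$ by $(a_j,b_j)$ when $j$ components remain, where $b_0:=c$ and

$$(a_j,b_j):=\begin{cases}\big(cR_j(\theta),\ c\big),&\theta\le\mu,\\[1mm] \Big(c_p,\ \dfrac{c_p+b_{j-1}z_{j-1}(\theta)}{R_j(\theta)+z_{j-1}(\theta)}\Big),&\theta>\mu.\end{cases}$$

In the second case, $b_j$ is a weighted average of $b_{j-1}$ and $c_p/R_j(\theta)\in[c\mu/\theta,c]$. In both cases, therefore,

$$c_p(1\wedge\theta/\mu)\le a_j\le c_p,\qquad c(1\wedge\mu/\theta)\le b_j\le c,\tag{6}$$

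and $a_j+b_{j-1}z_{j-1}(\theta)=b_ju_j\theta$. By this identity, Lemma 3(i) and induction, the modified problem with $j$ components has value $b_jz_j(\theta)$, attained by the fixed plan. The upper bounds in (6) show that its value for $j=N$ is at most $V_N(\theta)$. The lower bounds then give (5).

It remains to check the hypotheses of Lemma 2. The function $A$ is nondecreasing, being $c_p$ times a sum of products of the factors $D(t_j,\theta)$. Further, $B=c\theta\beta_N$, where $\beta_0=0$ and

$$\beta_j=(1-D(t_j,\theta))\,h_j+D(t_j,\theta)\,\beta_{j-1}.$$

Here $h_j:=Q(t_j,\theta)/(\theta T(t_j,\theta))$, with $h_j:=0$ if $t_j=0$. This is the mean of $\ell'/\alpha$ under the density proportional to $e^{-\alpha x-\theta\ell(x)}$ on $[0,t_j]$, so it is nondecreasing in $j$. Its derivative in $\theta$ is minus the covariance of $\ell'/\alpha$ and $\ell$, which is nonpositive.

Induction gives $\beta_{j-1}\le h_j$. An increase in $\theta$ thus lowers $h_j$, lowers $\beta_{j-1}$ by induction, and moves weight to the smaller of the two. Hence $B/\theta$ is nonincreasing, and Lemma 2 with (5) proves the theorem. □

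We build examples from *templates*: continuous, nondecreasing, unbounded functions $\ell_0$ that vanish on $[0,1]$ and satisfy $\ell_0(2)>0$. Fix a smooth probability density $\varphi$ with compact support in $(0,1)$, and put

$$\ell_i(x):=\frac{x^2}{i}+\int_0^1\ell_0(x+y/i)\varphi(y)\,\mathrm dy,\qquad i\ge1.$$

Each $\ell_i$ is smooth, strictly increasing and zero at zero, and $\ell_i''>0$ if $\ell_0$ is convex. Also $\ell_i\ge\ell_0$, and $\ell_i\to\ell_0$ locally uniformly. We index $T,Q,C,W$ accordingly. For $\tau\ge1$, we have $W_i(\tau,\Theta)\to W_0(\tau,\Theta)$, and (2) with $x=1$ gives an integrable dominating function for large $i$.

**Theorem 2.** *For every gamma prior and every $1\le N\le\infty$, the supremum of $J_N^*/J_N^{or}$ over aging instances is at least $\rho(m)$.*

*Proof.* Take $\ell_0(x)=(x-1)^+$, $c_p=1$ and $c_c=\alpha/\mu$, with $\alpha>\mu$. For $\tau=1+u$ with $u\in[0,\infty]$,

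$$
\begin{aligned}
e^{\alpha}\,\mathbb E[C_0(\tau,\Theta)]&=e^{-\alpha u}(1+u/k)^{-m}+\int_0^u\alpha e^{-\alpha y}(1+y/k)^{-m-1}\mathrm dy\\
&\ge\int_0^\infty\alpha e^{-\alpha y}(1+y/k)^{-m-1}\mathrm dy=:I(\alpha).
\end{aligned}
$$

For $\tau<1$, the left side exceeds $1\ge I(\alpha)$. By (1), $C_i\ge C_0$. Under $\ell_i$, the first component alone therefore gives $J_N^*\ge e^{-\alpha}I(\alpha)$.

On the other hand, $W_0(1,\theta)=1/(e^\alpha-1)$ and $W_0(\infty,\theta)\le(\theta/\mu)/(e^\alpha-1)$. Since $J_N^{or}\le J^{or}$, dominated convergence yields

$$\limsup_{i\to\infty}J_N^{or}\le\frac{1}{\rho(m)(e^\alpha-1)}.$$

The supremum is thus at least $(1-e^{-\alpha})I(\alpha)\rho(m)$, which tends to $\rho(m)$ as $\alpha\to\infty$. □

For aging components, the dynamic program of Drent et al. (2020) can thus be approximated within $\rho(m)$ by solving $N$ scalar problems. Solving it exactly would not improve the worst-case guarantee against the Oracle.

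## 5. Myopic policies for an infinite sequence

From now on $N=\infty$. We first examine the one-cycle rule. We then bound the cost of certainty equivalence and construct matching examples.

### 5.1. The one-cycle rule

The myopic Bayesian rule of Drent et al. (2020) minimizes $\mathbb E[C(\tau,\Theta)\,|\,\mathcal F_{n-1}]$. Denote its cost by $J^{mb}$. Its full-information counterpart, Equation (8) of their preprint, minimizes $C$ rather than $W$.

**Proposition 1.** *Fix the costs, the gamma prior, and a convex $\ell$ that is positive on $(0,\infty)$. Then $J^{mb}/J^*\to\infty$ as $\alpha\to0$.*

*Proof.* Since $C(0,\theta)=c_p$, the rule satisfies $c\,\mathbb E[Q(\tau_n,\Theta)\,|\,\mathcal F_{n-1}]\le c_p\,\mathbb E[T(\tau_n,\Theta)\,|\,\mathcal F_{n-1}]$. By (3), its expected discounted number of failures is at most $c_p/c$.

Keep this policy, but raise $c_c$ by $1/\alpha$, and let $\tilde V$ be the resulting Oracle value. By (4),

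$$\alpha J^{mb}+c_p/c\ge\mathbb E[\alpha\tilde V(\Theta)].$$

Treating thresholds below and above any $x>0$ separately gives

$$\alpha\tilde V(\theta)\ge\min\Big\{\frac{\alpha c_p}{e^{\alpha x}-1},\ \frac{e^{-\alpha x}F(x\,|\,\theta)}{\alpha\,\mathbb E_\theta[X]}\Big\}\longrightarrow\frac{c_p}{x},$$

where $\mathbb E_\theta[X]<\infty$ by convexity. As $x$ is arbitrary, Fatou's lemma gives $\alpha J^{mb}\to\infty$. By (2), $\alpha J^*$ remains bounded. □

### 5.2. Guarantees for certainty equivalence

The certainty-equivalent policy uses $\tau_n=\tau^\circ(\mu_{n-1})$.

**Theorem 3.** *(i) Every instance satisfies $J^{ce}\le\kappa(m)J^{or}$.*

*(ii) Every aging instance satisfies $J^{ce}\le\rho(m)J^{or}$.*

*Proof.* (i) As $C$ is concave and $T$ is convex in $\theta$, two applications of Jensen's inequality give

$$
\begin{aligned}
\mathbb E[C(\tau_n,\Theta)\,|\,\mathcal F_{n-1}]&\le C(\tau_n,\mu_{n-1})=V(\mu_{n-1})T(\tau_n,\mu_{n-1})\\
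&\le V(\mu_{n-1})\,\mathbb E[T(\tau_n,\Theta)\,|\,\mathcal F_{n-1}].
\end{aligned}
$$

By (3) and Lemma 1(iii),

$$J^{ce}\le\mathbb E\sum_nw_nV(\mu_{n-1})\le\mathbb E\big[\sup_nV(\mu_n)\big]\le\kappa(m)J^{or}.$$

(ii) Let $u:=(c_p+V(\mu))/(c\mu)$. The function

$$\Delta(\tau,\mu)=c\big(Q(\tau,\mu)+u\mu D(\tau,\mu)\big)-V(\mu)$$

has minimum zero, attained exactly at the minimizers of $W(\cdot,\mu)$. Lemma 3(i) therefore gives $\tau^\circ(\mu)=t(u)$ and $c\,r(u,\mu)=c_p$.

Fix $\theta$. Put $(a,b):=(c\,r(u,\theta),c)$ if $\theta\le\mu$, and $(a,b):=(c_p,c_p/r(u,\theta))$ otherwise. By Lemma 3(ii), this pair obeys the bounds (6). With $v:=bu\theta-a=b(u\theta-r(u,\theta))$, Lemma 3(i) shows that under $\theta$,

$$aD+bQ-vT=b(Q+u\theta D)-v\ge0$$

for every threshold, with equality at $t(u)$. Since $C\ge aD+bQ$, we obtain $V(\theta)\ge v$. At the threshold $\tau^\circ(\mu)$, it follows that

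$$TV(\theta)\ge aD+bQ\ge c_pD\,(1\wedge\theta/\mu)+cQ\,(1\wedge\mu/\theta).$$

Lemma 2 applies with $A=c_pD$ and $B=cQ$. Using this argument for each posterior yields

$$\mathbb E[C(\tau_n,\Theta)\,|\,\mathcal F_{n-1}]\le\rho(m_{n-1})\,\mathbb E[T(\tau_n,\Theta)V(\Theta)\,|\,\mathcal F_{n-1}].$$

Since $\rho(m_{n-1})\le\rho(m)$, summation with (3) gives $J^{ce}\le\rho(m)\mathbb E[V(\Theta)\sum_nw_n]\le\rho(m)J^{or}$. □

**Remark 1.** The proof uses the prior only through lower bounds on $\mathbb P(\Theta\ge\mu_n\,|\,\mathcal F_n)$ and $\mathbb E[1\wedge\Theta/\mu_n\,|\,\mathcal F_n]$. If the prior has any log-concave density on $(0,\infty)$, every posterior is log-concave and so has a nondecreasing hazard rate. Such a law with mean $\mu$ satisfies $\mathbb P(\Theta\ge y)\ge e^{-y/\mu}$ for $0\le y\le\mu$ (Barlow and Proschan 1965, Chapter 2). Theorem 3 therefore holds for all log-concave priors, with constants $e$ and $e/(e-1)$.

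### 5.3. Worst-case examples

We now show that a policy which has to learn $\Theta$ can gain the full factors of Theorem 3. In our examples, certainty equivalence replaces components just before they become informative.

**Lemma 4.** *Let $\ell_0$ be a template and $c_p=1$. Suppose that for some $c'<c$,*

$$\int_1^\tau e^{-\alpha x-\mu\ell_0(x)}\mathrm dx\le c'Q_0(\tau,\mu)\qquad\text{for all }\tau\in(1,\infty]\text{ and }\alpha\le1.\tag{7}$$

*Put $g(\theta):=c_c/\int_0^\infty e^{-\theta\ell_0(x)}\mathrm dx$. Then the instances with $\ell=\ell_i$ satisfy*

$$\limsup_{\alpha\to0}\ \limsup_{i\to\infty}\ \frac{J^*}{J^{ce}}\le\mathbb P(\Theta\ge\mu)+\mathbb E[g(\Theta)\mathbb 1_{\{\Theta<\mu\}}].$$

*Proof.* Minimizing $W$ amounts to maximizing $T/(1+cQ)$ over the compact set $[0,\infty]$. For $\ell_0$, this function is strictly increasing on $[0,1]$. Fix $\alpha\le1$ so small that $c(1-e^{-\alpha})>c'\alpha$. For $\tau>1$, condition (7) gives

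$$T_0(\tau,\mu)-T_0(1,\mu)<c\,T_0(1,\mu)Q_0(\tau,\mu).$$

Thus $\tau=1$ is the unique maximizer at $\mu$.

If $\theta_i\to\mu$, then (1) shows that $T_i(\cdot,\theta_i)$ and $Q_i(\cdot,\theta_i)$ converge uniformly on $[0,\infty]$ to $T_0(\cdot,\mu)$ and $Q_0(\cdot,\mu)$. The corresponding optimal thresholds therefore tend to $1$. Follow the certainty-equivalent policy along the history without failures. For each fixed $n$, induction gives $\tau_n\to1$, $k_n\to k$ and $\mu_n\to\mu$ as $i\to\infty$. The probability of this history up to component $n$ is $(k/k_n)^m\to1$. Hence

$$\liminf_{i\to\infty}J^{ce}\ge\sum_{n\ge1}e^{-\alpha n}=\frac1{e^\alpha-1}.\tag{8}$$

For comparison, use threshold $2$ for the first $L$ components. If the fraction that survives exceeds $e^{-\mu\ell_0(2)}$, use threshold $\infty$ thereafter. Otherwise use threshold $1$. With $p_i(\theta)$ the probability of the first choice,

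$$J^*\le Lc_c+\mathbb E\big[p_i(\Theta)W_i(\infty,\Theta)+(1-p_i(\Theta))W_i(1,\Theta)\big].$$

Let $i\to\infty$ by dominated convergence. As $\alpha\to0$, we have $\alpha W_0(\infty,\theta)\to g(\theta)$ and $\alpha W_0(1,\theta)\to1$, and both are at most $2c_c$ by (2). Together with (8), this bounds the iterated upper limit by $\mathbb E[p_0(\Theta)g(\Theta)+1-p_0(\Theta)]$. Finally, let $L\to\infty$. The law of large numbers gives $p_0(\theta)\to\mathbb 1_{\{\theta<\mu\}}$ for $\theta\ne\mu$. □

**Theorem 4.** *For every gamma prior, the supremum of $J^{ce}/J^*$ is $\rho(m)$ over aging instances and $\kappa(m)$ over all instances. This remains true if $\ell$ must be smooth and strictly increasing, with $\ell''>0$ in the aging case.*

*Proof.* The upper bounds follow from Theorem 3 and $J^*\ge J^{or}$.

For aging instances, take $\ell_0(x)=\epsilon(x-1)^+$. Then (7) holds with $c'=1/(\epsilon\mu)$. Choose $c_c=2+c'$, so that $g(\theta)\le c_c\epsilon\theta=(1+2\epsilon\mu)\theta/\mu$. As $\epsilon\to0$, Lemma 4 shows that the infimum of $J^*/J^{ce}$ is at most $\mathbb E[1\wedge\Theta/\mu]=1/\rho(m)$.

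For general instances, take $a\ge1/\mu$ and $H:=e^{\mu a}$. Let $\ell_0$ have slope $a$ on $[1,2]$ and on $[H,\infty)$, and slope zero elsewhere. The sloped parts contribute $Q_0(\tau,\mu)/(\mu a)\le Q_0(\tau,\mu)$ to the integral in (7). The interval $[2,H]$ contributes at most $He^{-\mu a}=1$, and only if $\tau>2$. In that case $Q_0(\tau,\mu)\ge e^{-2}(1-e^{-1})>1/12$. Hence (7) holds with $c'=13$.

Choose $c_c=15$. Then $g(\theta)\le15/(He^{-\theta a})=15e^{a(\theta-\mu)}$. As $a\to\infty$, the bound of Lemma 4 tends to $\mathbb P(\Theta\ge\mu)=1/\kappa(m)$. □

In the second example, a component that survives a short risky period lasts very long. The cost of attempting this is exponentially sensitive to $\theta$, so even a slight overestimate of $\theta$ hides a large saving. Aging rules out such sensitivity.

**Remark 2.** In these examples the certainty-equivalent policy still learns $\Theta$ almost surely. The martingale $\mu_n$ has bounded paths, and $c_p/(e^{\alpha\tau_n}-1)\le V(\mu_{n-1})$, so $\inf_n\tau_n>0$. As $\ell_i$ is strictly increasing, $k_n\to\infty$. The posterior variance $\mu_n/k_n$ then vanishes, and martingale convergence gives $\mu_n\to\Theta$. Almost sure learning is thus compatible with the largest possible loss.

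## 6. The best guarantee without aging

For aging instances, Theorems 2 and 3 show that certainty equivalence has the best possible guarantee against the Oracle. For general instances its guarantee stays above two. We now determine what exploration can achieve.

**Theorem 5.** *As $m\to\infty$, uniformly in $k$, the supremum over all instances satisfies*

$$\sup\frac{J^*}{J^{or}}=1+\frac{\log m+O(\log\log m)}{\sqrt{2\pi m}}.$$

The upper bound rests on the following lemma. It says that costs can be highly sensitive to $\theta$ only if the Oracle's cost is that of many failures, in which case exploration is relatively cheap.

**Lemma 5.** *For any instance, let $\gamma:=1+\log(1+V(\mu)/c_c)$.*

*(i) For some $\eta\in[0,\gamma]$ and all $\theta>0$, we have $W(\tau^\circ(\mu),\theta)\le V(\mu)e^{\eta(\theta/\mu-1)}$.*

*(ii) For all $\theta>0$, we have $V(\theta)\ge V(\mu)\big(1-\gamma(1-\theta/\mu)^+\big)$.*

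*(iii) If $0<s\le\mu$, $\sigma=\tau^\circ(s)$ and $\theta\ge s$, then $\Delta(\sigma,\theta)\le c_c(\gamma+1)(\theta/s-1)Q(\sigma,\theta)$.*

*Proof.* For any threshold $\sigma>0$, suppress $\sigma$ from the notation and put $\Lambda(\theta):=\log(T(0)/T(\theta))$. This function is nondecreasing, vanishes at zero, and is concave by Hölder's inequality. Thus $\log W=\log C+\Lambda-\log T(0)$ is concave in $\theta$. So is its minimum over thresholds, $\log V$.

Now take $s\le\mu$ and $\sigma=\tau^\circ(s)$. By (1), $T(0)-T(s)\le Q(s)\le C(s)/c_c$. Therefore

$$\Lambda(s)\le\log(1+V(s)/c_c)\le\gamma-1.$$

By concavity of $C$ and $\Lambda$, the derivative of $\log W$ at $s$ lies between $0$ and $(1+\Lambda(s))/s\le\gamma/s$. The tangent at $s=\mu$ gives (i).

Since $V\le W$ with equality at $s$, the right derivative of $\log V$ at each $s\le\mu$ is also at most $\gamma/s$. Hence $V(\theta)\ge V(\mu)(1\wedge\theta/\mu)^\gamma$, and Bernoulli's inequality gives (ii).

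For (iii), the inequality $V(\theta)\ge V(s)$ and concavity yield

$$\Delta(\sigma,\theta)\le C(\theta)-C(s)+C(s)\big(1-e^{\Lambda(s)-\Lambda(\theta)}\big)\le\Big(\frac\theta s-1\Big)\big(C(s)-C(0)+C(s)\Lambda(s)\big).$$

By (1), $C(s)-C(0)\le c_cQ(s)$. With $y:=s\ell(\sigma)\ge\Lambda(s)$, the inequality $ye^{-y}\le1-e^{-y}$ gives

$$C(s)\Lambda(s)\le c_c(\gamma-1)Q(s)+c_pe^{-\alpha\sigma}ye^{-y}\le c_c\gamma\,Q(s).$$

Since $Q(s)\le Q(\theta)$, part (iii) follows. □

In the remaining proofs, $m$ is large and all implied constants are absolute.

### 6.1. An exploring policy

*Proof of the upper bound in Theorem 5.* Call $J^\pi/J^{or}-1$ the *excess* of $\pi$, and put $M_n:=V(\mu_n)/c_c$. By (4), the excess is a sum of contributions of individual components. Suppose that at a stopping time $\nu$ we switch to a policy with excess at most $x$ for the current posterior. Then the later components contribute at most $x$, because $\mathbb E[\mathbb 1_{\{\nu<\infty\}}\mathbb E[V(\Theta)\,|\,\mathcal F_\nu]]\le J^{or}$.

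*Step 1: A fixed threshold.* Suppose $M_0\le m^{3/2}$, so that $\gamma=O(\log m)$. By Lemma 5(i), using $\tau^\circ(\mu)$ forever costs at most

$$V(\mu)e^{-\eta}(1-\eta/m)^{-m}\le V(\mu)e^{\gamma^2/m}.$$

By Lemma 5(ii), $J^{or}\ge V(\mu)(1-\gamma\delta(m))$. The excess is therefore at most

$$\frac{\log(1+M_0)+O(1)}{\sqrt{2\pi m}}.\tag{9}$$

*Step 2: Running to failure.* For arbitrary $M_0$, use threshold $\infty$ until $\nu:=\inf\{n\ge0:M_n\le m_n^{3/2}\}$. For $n<\nu$ we have $n+1\le m+n=m_n\le M_n/\sqrt m$. Lemma 1(iii) gives

$$c_c\,\mathbb E[\nu]\le\frac{\mathbb E[\sup_nV(\mu_n)]}{\sqrt m}\le\frac{\kappa(m)J^{or}}{\sqrt m}.$$

As $\Delta\le c_c$, this phase contributes $O(m^{-1/2})$. Following it by Step 1 gives, for every instance, a policy with excess at most

$$\frac{\frac32\log m+O(1)}{\sqrt{2\pi m}}.\tag{10}$$

Here we used that this bound decreases for large $m$ and that $m_\nu\ge m$.

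*Step 3: Optimism.* Suppose $m\log^2m<M_0\le m^{3/2}$. In the spirit of confidence-bound policies (Lai and Robbins 1985), put $s:=\mu(1-\log m/\sqrt m)$. Use $\sigma:=\tau^\circ(s)$ until $\lceil2m\rceil$ failures have occurred, possibly forever. Then switch to the policy of Step 2.

Given $\Theta=\theta<s$, the regret of the first phase is at most $W(\sigma,\theta)\le V(s)\le V(\mu)$. Given $\theta\ge s$, the expected sum of the terms $Q(\sigma,\theta)$ over this phase is at most its expected number of failures. By Lemma 5(iii), the regret of the phase is thus at most

$$V(\mu)\mathbb P(\Theta<s)+c_c(\gamma+1)\lceil2m\rceil\,\mathbb E(\Theta/s-1)^+.$$

Chernoff's bound gives $\mathbb P(\Theta<s)\le e^{-(\log m)^2/2}$, and $\mathbb E(\Theta/s-1)^+=O(\log m/\sqrt m)$. Since $c_cm\log^2m<V(\mu)\le\kappa(m)J^{or}$, the first phase contributes $O(m^{-1/2})$ to the excess.

The second phase starts with shape at least $3m$. By (10), the total excess is at most $\big(\tfrac{\sqrt3}{2}\log m+O(1)\big)/\sqrt{2\pi m}$.

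*Step 4: Combination.* If $M_0\le m\log^2m$, use Step 1 and (9). If $m\log^2m<M_0\le m^{3/2}$, use Step 3. In both cases the excess is at most

$$\frac{\log m+2\log\log m+O(1)}{\sqrt{2\pi m}}.$$

The first phase of Step 2 reduces every instance to one of these two cases and adds only $O(m^{-1/2})$. □

### 6.2. A lower bound for all policies

We construct an instance whose cost sensitivity is about $\log m$, but in which no good policy can afford enough failures to move the posterior appreciably.

*Proof of the lower bound in Theorem 5.* Set

$$M:=\frac m{\log^4m},\qquad K:=\Big\lceil\frac m{\log^2m}\Big\rceil,\qquad b:=\log(M+1),\qquad a:=\frac b\mu.$$

Take $\alpha=c_c=1$ and $c_p=Mh$, where $h>0$ is small given the prior. Put $h':=h+h^2$, and choose any admissible $\ell$ that equals $0$ on $[0,h]$ and $a$ on $[h',1/h]$. Define

$$v(\theta):=\min\{M,e^{a\theta}-1\}=M-(M+1)\big(1-e^{-b(1-\theta/\mu)^+}\big).$$

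We have $W(h,\theta)\le M$, and $W(\infty,\theta)\to e^{a\theta}-1$ as $h\to0$. For small $h$, bounded convergence and $1-e^{-y}\ge y-y^2/2$ give

$$J^{or}\le\mathbb E[v(\Theta)]+1\le M\big(1-b\,\delta(m)+O(m^{-1/2})\big).\tag{11}$$

Next consider any continuous lifetime law whose survival probability at $h'$ is at most $p=e^{-as}$, with $s>0$. Define $C,T,Q$ for this law as in §2. If $\tau\le h'$, then $C\ge TMh/(e^{h'}-1)$. If $\tau>h'$, then $C\ge Q\ge e^{-h'}(1-p)$ and $T\le1-Q$. For small $h$, uniformly in $s$ and $\tau$, it follows that

$$C\ge T\min\Big\{\frac{Mh}{e^{h'}-1},\ \frac{1-p}{e^{h'}-1+p}\Big\}\ge T\,(v(s)-1).\tag{12}$$

For the law with parameter $\theta$, this applies with $s=\theta$. The predictive law given $\mathcal F_n$ has survival probability $(1+a/k_n)^{-m_n}$ at $h'$. For that law, (12) applies with

$$s_n:=\frac{m_n}{k_n+a}\ge\mu_n\Big(1-\frac bm\Big).$$

It suffices to bound the cost of policies with $J^\pi\le M$. Let $\nu$ be the index of the $K$-th failure, and put $Z:=e^{-S_\nu}$, with $Z:=0$ if $\nu=\infty$. The first $K$ failures cost at least $KZ$, so $\mathbb E[Z]\le M/K$. Also $\sum_{n\le\nu}w_n+Z=1$.

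Apply (12) to the predictive law for components $n\le\nu$, and to the true law for later components. By (3) and $v(s)\ge M-(M+1)b(1-s/\mu)^+$,

$$
\begin{aligned}
J^\pi&\ge\mathbb E\Big[\sum_{n\le\nu}w_nv(s_{n-1})+Zv(\Theta)\Big]-1\\
&\ge M-1-(M+1)\,b\,\Big(\frac bm+\mathbb E\sup_{n\le\nu}\Big|\frac{\mu_n}\mu-1\Big|+\mathbb E\Big[Z\Big|\frac\Theta\mu-1\Big|\Big]\Big).
\end{aligned}\tag{13}
$$

Since $m_{n\wedge\nu}\le m+K$, the law of total variance gives

$$\operatorname{Var}(\mu_{n\wedge\nu})=\frac{\mu^2}m-\mathbb E\Big[\frac{\mu_{n\wedge\nu}^2}{m_{n\wedge\nu}}\Big]\le\frac{\mu^2}m-\frac{\mu^2}{m+K}\le\frac{\mu^2K}{m^2}.$$

By Doob's $L^2$ inequality, the expected supremum in (13) is at most $2\sqrt K/m$. By the Cauchy–Schwarz inequality and $Z^2\le Z$, the last expectation is at most $\sqrt{M/(Km)}$. Both are $O(1/(\sqrt m\log m))$. As $b\le\log m$, we conclude that $J^*\ge M(1-O(m^{-1/2}))$.

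Together with (11) and $b\ge\log m-4\log\log m$, this gives

$$\frac{J^*}{J^{or}}\ge1+\frac{\log m-4\log\log m-O(1)}{\sqrt{2\pi m}}.\qquad\square$$

## 7. Conclusions

For an infinite sequence of newsboy lifetimes with a gamma prior, we determined exactly how much certainty equivalence can be improved: by the factor $\rho(m)$ for aging components, and by $\kappa(m)>2$ in general. Under aging, it already has the best possible guarantee against the Oracle. Without aging, exploration brings the guarantee close to one, but the unavoidable excess is asymptotically $\log m$ times larger.

Two questions remain. Our extremal examples for these constants vary $\ell$, so they do not give the worst case within a fixed family such as the Weibull. Our finite-sequence guarantee concerns a fixed plan under aging, and we do not know whether the constants of Theorem 3 hold for the adaptive certainty-equivalent policy at every finite horizon.

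## References

Barlow, R., Hunter, L. Optimum preventive maintenance policies. Operations Research 1960;8(1):90–100.

Barlow, R.E., Proschan, F. Mathematical Theory of Reliability. John Wiley & Sons, 1965.

Berg, M. A marginal cost analysis for preventive replacement policies. European Journal of Operational Research 1980;4(2):136–142.

Besbes, O., Chaneton, J.M., Moallemi, C.C. The exploration-exploitation trade-off in the newsvendor problem. Stochastic Systems 2022;12(4):319–339.

Braden, D.J., Freimer, M. Informational dynamics of censored observations. Management Science 1991;37(11):1390–1404.

De Jonge, B., Dijkstra, A.S., Romeijnders, W. Cost benefits of postponing time-based maintenance under lifetime distribution uncertainty. Reliability Engineering & System Safety 2015;140:15–21.

Drent, C., Kapodistria, S., Boxma, O. Censored lifetime learning: Optimal Bayesian age-replacement policies. Eurandom Preprint 2020-005, 2020.

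Farias, V.F., Van Roy, B. Dynamic pricing with a prior on market response. Operations Research 2010;58(1):16–29.

Fox, B. Age replacement with discounting. Operations Research 1966;14(3):533–537.

Fox, B. Adaptive age replacement. Journal of Mathematical Analysis and Applications 1967;18(2):365–376.

Keskin, N.B., Zeevi, A. On incomplete learning and certainty-equivalence control. Operations Research 2018;66(4):1136–1167.

Lai, T.L., Robbins, H. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics 1985;6(1):4–22.

Maynard-Zhang, L., Choi, S., Sattar, Y., Jedra, Y., Dean, S., Fazel, M. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

Moradi, P., Arts, J., Drent, M., Drent, C. Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706, 2026.
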